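# The $1-1/e$ Barrier for Line Planning on Tree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Averbakh and Samaranayake give a $(1-1/e)$-approximation for cost-free line planning with a heterogeneous fleet and prove it optimal on general networks. This paper asks how simple the network must be before the ratio can be improved. We show that trees are not simple enough. For every $\epsilon>0$, the ratio $1-1/e+\epsilon$ is NP-hard to achieve on trees of maximum degree three, even with identical buses, unit demands, and ridership as the objective.

We then show that the branching in this construction is necessary, provided that costs are zero, capacities do not bind, and rewards depend only on the origin-destination pair. If the tree is partitioned into paths and each candidate line uses at most $t$ of them, a randomized algorithm achieves $1-1/e+10^{-6}t^{-4}$ for any heterogeneous fleet, in polynomial time for fixed $t$. In this setting, unless NP = RP, a minor-closed class of trees admits a constant ratio above $1-1/e$ exactly when it omits some tree. The algorithm uses a stronger relaxation, since the original one has integrality gap $1-1/e$ even on a single corridor.

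## 1 Introduction

In *Line Planning with Resource Constraints* (LPRC), each bus receives a line from its own candidate set, and passengers are assigned to buses so as to maximize total reward. Jiang, Averbakh and Samaranayake (2023), cited below as JAS, achieve the ratio $1-1/e$ when there are no line costs. Their matching hardness proof turns each set of an arbitrary set system into a line, adding whatever arcs that line needs.

This leaves room for better guarantees on structured networks. A line in that reduction can bypass any passenger it wishes, whereas a line in a tree is determined by its two terminals. Trees model corridors, radial systems, and trunks with branches, so they are a natural first place to look for an improvement.

### 1.1 Summary of Contributions

First, we prove that **the ratio $1-1/e$ is optimal on trees** (Theorem 4.1). The hard instances have identical buses, no costs, and capacities that never bind. Every line stops at all of its nodes, and every passenger served earns one unit.

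Second, we prove that **the ratio can be improved when lines make few turns** (Theorem 5.1). This result allows a different candidate set for every bus. It assumes a tree network, zero costs, non-binding capacities, and rewards that depend only on the origin-destination (OD) pair. The gain is numerically tiny, and its purpose is to locate the barrier. It cannot be proved against the linear program of JAS (Proposition 5.2).

Finally, we obtain a **dichotomy** under the same assumptions (Corollary 5.6). Unless NP = RP, the class of all trees is the only minor-closed class of trees on which $1-1/e$ is optimal.

### 1.2 Paper Organization

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 proves the lower bound. Section 5 gives the algorithm and the dichotomy, and Section 6 lists open questions. The appendix proves the hypergraph lemma from which the reduction starts.

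## 2 Related Work

**Transit Line Planning.** Banerjee et al. (2021) and JAS adapt the rounding of Fleischer et al. (2011) to line planning with a candidate pool. Their ratios do not depend on the network. Heinrich et al. (2022) study the complexity of a different model, which minimizes cost and has no pool.

**Maximum Coverage.** When capacities do not bind, our problem is maximum coverage under a partition matroid. The ratio $1-1/e$ is achievable (Calinescu et al. 2011) and optimal for general set systems (Feige 1998). Our Lemma 4.2 is a coverage version of the domatic number construction of Feige et al. (2002). We prove it for completeness and do not claim it as new.

**Geometric Covering.** The lines and trips in our hard instances correspond to points and axis-parallel rectangles. Pach and Tardos (2013), following Chen et al. (2009), prove lower bounds on $\varepsilon$-nets for rectangles. They expose random digits level by level and take a union bound over all subsets, and we borrow this idea in Lemma 4.3. Elbassioni et al. (2026) use the Pach–Tardos instances in their study of stabbing problems.

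Bhore et al. (2026) give approximation algorithms and APX-hardness results for geometric maximum coverage. We know of no earlier $1-1/e$ hardness result for paths in a tree. For identical buses, Theorem 5.1 concerns a coverage problem of the kind they study, so our contribution there is the heterogeneous case.

**Improved Rounding.** Feige and Vondrák (2010) beat $1-1/e$ for allocation problems by giving players a second chance at unallocated items. Our algorithm is in that spirit, but draws its second choices from a lifted relaxation in the style of Sherali and Adams (1990). Lemma 5.4 uses the endpoint-counting argument of Bar-Yehuda et al. (2006). The recursive example in Proposition 5.2 resembles the firefighter instances of Chalermsook and Vaz (2016).

## 3 Problem Formulation

An LPRC instance has $M$ buses and a set $D$ of OD pairs, where pair $p$ has integer demand $d_p$. Bus $b$ has capacity $C_b$ and a set $\mathcal L_b$ of candidate lines, which includes an empty dummy line. A solution selects one line per bus and assigns passengers to buses without transfers. It must respect the demands, the capacity of each bus on each arc, and the resource limits. A passenger of pair $p$ riding bus $b$ on line $l$ earns $v_{b,l,p}$.

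We say that $l$ *contains* $p$ if it visits the origin of $p$ and later its destination.

**Definition 3.1.** An instance is a *basic tree instance* if the following hold.

1. The network is a tree, and each line is a simple path with a direction of travel.
2. There are numbers $v_p\ge0$ such that $v_{b,l,p}=v_p$ if $l$ contains $p$, and $v_{b,l,p}=0$ otherwise.
3. All line costs are zero.
4. On each of its candidate lines, a bus has enough capacity for all the demand that the line contains.

The task is then to choose one line per bus so as to maximize the total weight $w_p:=v_pd_p$ of the pairs contained in a chosen line.

A *road partition* is a partition of the edges of the tree into paths, called *roads*. A line *uses* a road if it traverses an edge of that road. A *corridor* is a tree consisting of a single road.

### 3.1 Discussion of Model Settings

The restrictions in Definition 3.1 strengthen the lower bound of Section 4, but they limit the algorithm of Section 5. The hard instances of JAS also have zero costs, unit rewards, and non-binding capacities. Their buses have capacity one, while ours have a constant capacity that depends on $\epsilon$.

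## 4 Tightness of the $1-1/e$ Approximation on Trees

**Theorem 4.1.** *For every $\epsilon>0$ there is an integer $m$ such that it is NP-hard to distinguish between the following cases:*

- *some solution serves all passengers;*
- *no solution serves more than a $1-1/e+\epsilon$ fraction of the passengers.*

*This holds for basic tree instances with maximum degree three, with $d_p=v_p=1$ for all $p$, and with all buses having capacity $m$ and the same candidate set.*

**Overview.** We start from a hard covering problem on a hypergraph. A line represents a sequence of $m$ vertices, and each position in the sequence has its own group of passengers. In the good case, adding colors modulo $q$ produces a single plan that serves all $m$ groups. In the bad case, we shuffle copies of each vertex between consecutive positions, so that no plan does much better than an independent random choice of vertices.

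Set $\delta=\epsilon/2$. Hypergraphs may have repeated hyperedges. The following lemma is proved in Appendix A.

**Lemma 4.2.** *There are integers $q,g\ge2$, depending only on $\delta$, such that the following cases are NP-hard to distinguish for a $q$-uniform, $g$-regular hypergraph $(V,\mathcal E)$.*

- *Yes: some coloring $\chi:V\to\mathbb Z_q$ gives every hyperedge all $q$ colors.*
- *No: every $T\subseteq V$ meets at most a $1-\frac2e+\delta+\frac{q|T|}{e|V|}$ fraction of the hyperedges.*

### 4.1 The Construction

At each vertex $u$, number the incident hyperedges by $\mathbb Z_g$, and let $E(u,c)$ be hyperedge number $c$. Greedily choose *tags* $\tau:V\to[qg]$ that are distinct within each hyperedge. Put $\Sigma=V\times\mathbb Z_g$ and $N=|\Sigma|^m=(q|\mathcal E|)^m$.

A *shift table* consists of functions $s_i:[qg]^m\times\mathbb Z_g^{m-1}\to\mathbb Z_g$ for $i\in[m]$. Lemma 4.3 will fix $m$ and the table. For $x\in\Sigma^m$ with entries $x_i=(u_i,c_i)$, define $y=y(x)\in\Sigma^m$ by $y_i=(u_i,c_i')$, where, for $i=1,\dots,m$ in turn,

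$$c_i'=c_i+s_i\big(\tau(u_1),\dots,\tau(u_m);\,c_1',\dots,c_{i-1}',c_{i+1},\dots,c_m\big).$$

Step $i$ shifts $c_i$ by an amount determined by data that the step leaves unchanged. Each step is therefore invertible, so

$$x\mapsto(y_{\le i},x_{>i})\ \text{ is a bijection of }\Sigma^m\text{ for each }0\le i\le m.\tag{4.1}$$

**Network.** The *inbound tree* has a node for each string over $\Sigma$ of length at most $m$. The parent of a string is obtained by deleting its first entry.

The *outbound tree* has its own node for each such string $\alpha$. It also has a node $(\alpha,E)$ whenever $|\alpha|<m$ and $E\in\mathcal E$. The parent of $(\alpha,E)$ is $\alpha$. The parent of the string $\alpha$ followed by $(u,c)$ is $(\alpha,E(u,c))$.

One edge joins the two roots. To obtain maximum degree three, insert a binary tree between each node and its children. This does not change which original nodes lie on a path between two leaves.

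**Lines and buses.** For each $x\in\Sigma^m$, line $x$ runs from inbound leaf $x$ to outbound leaf $y(x)$. There are $M=N/q$ buses of capacity $m$, and each may use any of these lines.

**Passengers.** For $i\in[m]$, $\alpha\in\Sigma^{i-1}$ and $\omega\in\Sigma^{m-i}$, define the *fiber* of level $i$

$$F=\{x:\ y_{<i}=\alpha,\ x_{>i}=\omega\}.$$

By (4.1), both $x\mapsto x_i$ and $x\mapsto y_i$ are bijections from $F$ to $\Sigma$. In particular, the fibers of one level partition the lines into equal parts. For every fiber $F$ and hyperedge $E$, create an OD pair $(F,E)$ from inbound node $\omega$ to outbound node $(\alpha,E)$.

Line $x$ contains $(F,E)$ if and only if $x\in F$ and $E(y_i)=E$. This has two consequences.

- **(P1)** Each line contains exactly one pair of each level. Hence capacity $m$ never binds.
- **(P2)** A pair $(F,E)$ of level $i$ is contained in exactly $q$ lines, one with $u_i=u$ for each $u\in E$. These lines agree in $u_j$ for all $j\ne i$.

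### 4.2 Choosing the Shifts

Let $S$ be a set of lines and $F$ a fiber of level $i$. Exactly $g$ lines of $F$ have $u_i=u$. Let $\mu_{F,u}$ be the fraction of them that lie in $S$, and define

$$P_S(F,E)=1-\prod_{u\in E}(1-\mu_{F,u}).$$

**Lemma 4.3.** *There are an integer $m$ and a shift table, depending only on $q,g,\delta$, with the following property. For every $q$-uniform, $g$-regular hypergraph and every set $S$ of lines, the fraction of OD pairs contained in a line of $S$ is at most $\delta$ plus the average of $P_S$ over all OD pairs.*

*Proof.* A tuple of hyperedges $(E_1,\dots,E_m)$ defines a *box*. The lines of the box are the $(qg)^m$ lines with $u_j\in E_j$ for all $j$. Its pairs of level $i$ are the pairs $(F,E_i)$ whose fiber has $u_j\in E_j$ for all $j\ne i$. The box has $n=m(qg)^{m-1}$ pairs in total. For each of them, both $P_S$ and whether the pair is served depend only on the lines of $S$ in the box.

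Each OD pair belongs to exactly $g^{m-1}$ boxes. It therefore suffices to ensure, for every box and every subset $S$ of its lines, that

$$\#\{\text{pairs of the box served by }S\}\le\sum_{\text{pairs of the box}}P_S(F,E)+\delta n.\tag{4.2}$$

Within each $E_j$, identify the vertices with their tags. Condition (4.2) then depends on the hypergraph only through the $m$ sets $\{(\tau(u),c):E(u,c)=E_j\}$. Call this tuple of sets the *type* of the box. There are at most $(qg^2)^{qm}$ types over all hypergraphs.

Choose all table entries independently and uniformly, and fix a type and a subset $S$. The functions $s_1,\dots,s_{i-1}$ determine the fibers of level $i$, and hence the values of $P_S$ at that level. Condition on these functions.

Consider a level-$i$ pair $(F,E_i)$ of the box and a vertex $u\in E_i$ with $E(u,c)=E_i$. The line with $u_i=u$ that contains this pair is the line of $F$ whose entry $c_i$ equals $c$ minus one particular entry of $s_i$. This line is uniform among the $g$ lines of $F$ with $u_i=u$.

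Tags are distinct within each $E_j$, so different choices of the pair and of $u$ use different entries of $s_i$. Thus the level-$i$ pairs of the box are served independently, with conditional probabilities $P_S(F,E_i)$.

Now expose the pairs in order of level. By the Azuma–Hoeffding inequality, (4.2) fails with probability at most $e^{-2\delta^2n}$. For $m\ge qg/\delta^2$, the probability that it fails for some type and some $S$ is at most

$$(qg^2)^{qm}\cdot2^{(qg)^m}\cdot e^{-2(qg)^m}.$$

This is less than one for large $m$. ∎

### 4.3 Proof of Theorem 4.1

The table in Lemma 4.3 has constant size and does not depend on the input. The construction therefore runs in deterministic polynomial time.

In the Yes case, let $S=\{x:\sum_i\chi(u_i)=0\text{ in }\mathbb Z_q\}$. By (P2), each OD pair is contained in exactly one line of $S$. The pairs of level one partition the lines into groups of size $q$, so $|S|=N/q=M$. Running the lines of $S$ serves everyone.

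In the No case, let $S$ be the set of lines used by any solution, so that $|S|\le N/q$. Fix a fiber $F$, and form $T\subseteq V$ by including each $u$ independently with probability $\mu_{F,u}$. Then $T$ meets $E$ with probability $P_S(F,E)$, and $\mathbb E|T|/|V|=|S\cap F|/|F|$. Taking expectations in Lemma 4.2 gives

$$\frac1{|\mathcal E|}\sum_EP_S(F,E)\le1-\frac2e+\delta+\frac qe\cdot\frac{|S\cap F|}{|F|}.$$

The average of $|S\cap F|/|F|$ over all fibers is $|S|/N\le1/q$. By Lemma 4.3, the fraction of passengers served is at most $1-1/e+2\delta$. ∎

**Remark 4.4.** Number the leaves of each tree in depth-first order. Line $x$ becomes the point $(x,y(x))$, and each OD pair becomes a product of two intervals. Hence choosing $M$ points from a given planar set to hit as many given axis-parallel rectangles as possible is also NP-hard to approximate within $1-1/e+\epsilon$.

## 5 LPRC on Trees with Few Turns

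**Theorem 5.1.** *Fix $t\ge1$. Consider a basic tree instance, given with a road partition in which each candidate line uses at most $t$ roads. Algorithm LF below runs in polynomial time and has expected approximation ratio at least $1-1/e+10^{-6}t^{-4}$.*

**Overview.** We strengthen the relaxation so that it prescribes what each bus should do given the choice of any other bus. If independent rounding loses much, then buses overlap much. When lines make few turns, this overlap comes in large pieces. A bus can then detect the overlap and switch to the prescribed alternative.

### 5.1 Limits on a Single Corridor

The relaxation of JAS gives each bus a probability distribution over lines with feasible passenger loads, and imposes the demand limits in expectation. Let $\Gamma$ be its optimal value and OPT the integer optimum.

**Proposition 5.2.** *Consider basic tree instances on a corridor with unit demands, rewards and capacities. On these instances the infimum of $\mathrm{OPT}/\Gamma$ is $1-1/e$, and there is no polynomial-time approximation scheme unless P = NP.*

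*Proof.* JAS prove that $\mathrm{OPT}\ge(1-1/e)\Gamma$. For the converse, label $k^k$ consecutive arcs by $[k]^k$ in lexicographic order, and make each arc an OD pair. For each string $\sigma$ of length less than $k$, create a bus with $k$ lines. Its $j$th line consists of the arcs with prefix $\sigma j$.

Each arc lies on $k$ candidate lines, so giving each line probability $1/k$ shows that $\Gamma=k^k$. Now fix any solution and reveal the label of a random arc one digit at a time. Each digit avoids the line chosen by the bus of the current prefix with probability at least $1-1/k$. Hence $\mathrm{OPT}/\Gamma\le1-(1-1/k)^k$.

For the second claim, use Max-3SAT with $n$ variables, each occurring five times, which has no approximation scheme unless P = NP (Feige 1998). Give each literal a block of five arcs, each an OD pair, and reserve one of them for each occurrence of the literal. A variable bus chooses one of its two blocks, representing the false literal. A clause bus chooses one of its three reserved arcs. The optimum is $5n$ plus the maximum number of satisfiable clauses. Since there are $5n/3$ clauses, a constant gap is preserved. ∎

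### 5.2 A Stronger Linear Relaxation

Treat the two directions of a road as separate directed roads, and number the arcs of each consecutively. The *class* of an OD pair is $(P,P')$, where $P$ and $P'$ are the directed roads of the first and last arcs of its path. A line *belongs* to this class if it uses $P$ and later $P'$, or if $P=P'$ and it uses $P$. Each candidate line belongs to at most $\kappa:=t(t+1)/2\le t^2$ classes.

For a line $l$ in class $(P,P')$, let $s_l$ be the number of its first arc on $P$, and $f_l$ the number of its last arc on $P'$. Define $s_p$ and $f_p$ in the same way for a pair $p$. Then

$$l\text{ contains }p\iff l\text{ belongs to the class of }p,\quad s_l\le s_p,\quad f_l\ge f_p.\tag{5.1}$$

This is immediate when $P=P'$. Otherwise it holds because, in a tree, all simple paths that use $P$ and later $P'$ leave $P$ at the same node and enter $P'$ at the same node.

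A *slot* is a class $(P,P')$ together with an arc number $s$ on $P$. The slot of a pair $p$ is its class together with $s_p$. A *configuration* $a$ consists of a bus $b(a)$, one of its lines, and a possibly empty interval of slots in each class of that line. Let $Z(a)$ be the union of these intervals. Let $\mathcal A_b$ be the set of configurations of bus $b$, which has polynomial size for fixed $t$.

We write $p\in a$ if the line of $a$ contains $p$ and the slot of $p$ lies in $Z(a)$. We use $w(a)$ and $w(a\cap r)$ for the total weights of the corresponding sets of OD pairs.

The relaxation has nonnegative variables $\lambda_a$ and $\lambda_{ar}=\lambda_{ra}$. It maximizes $\sum_aw(a)\lambda_a$ subject to the following constraints, for all buses $b$, slots $z$, and configurations $a$:

$$\sum_{r\in\mathcal A_b}\lambda_r=1,\qquad\sum_{r\in\mathcal A_b}\lambda_{ar}=\lambda_a,\tag{5.2}$$

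$$\sum_{r:\,z\in Z(r)}\lambda_r\le1,\qquad\sum_{r:\,z\in Z(r)}\lambda_{ar}\le\lambda_a,\tag{5.3}$$

$$\lambda_{ar}=0\quad\text{whenever }r\ne a\text{ and }Z(a)\cap Z(r)\ne\emptyset.\tag{5.4}$$

Let $\Gamma^*$ be its optimal value.

**Lemma 5.3.** $\Gamma^*\ge\mathrm{OPT}$.

*Proof.* Take an optimal choice of lines. In each class, rank the buses whose lines belong to the class by decreasing $f_l$, breaking ties by index. Give slot $s$ to the highest-ranked bus with $s_l\le s$, if there is one.

A bus receives exactly the slots that are at least its own $s_l$ and less than $s_{l'}$ for every higher-ranked line $l'$. These slots form an interval. We thus obtain one configuration per bus, with disjoint slot sets. By (5.1), each served pair lies in exactly one of these configurations. Let $\lambda_a$ be their indicator, and set $\lambda_{ar}=\lambda_a\lambda_r$. ∎

Fix an optimal solution and discard the configurations with $\lambda_a=0$. Let $\psi(a,r)=w(a\cap r)/w(r)$, with $\psi(a,r)=0$ if $w(r)=0$. Summing over ordered pairs of configurations of different buses, define

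$$\Omega=\sum_{a,r}\lambda_a\lambda_r\,w(a\cap r),\qquad H=\sum_{a,r}\lambda_a\lambda_r\,w(a\cap r)\,\psi(a,r).$$

Here $\Omega$ measures all overlap, while $H$ discounts overlap that comes in small pieces.

**Lemma 5.4.** $\Omega^2\le4\kappa\Gamma^*H$.

*Proof.* If $Z(a)$ and $Z(r)$ intersect, then one of them contains the first slot of one of the at most $\kappa$ intervals of the other. By (5.3), every family $\mathcal B$ of configurations therefore satisfies

$$\sum_{\{a,r\}\subseteq\mathcal B:\ a\neq r,\ Z(a)\cap Z(r)\ne\emptyset}\lambda_a\lambda_r\le\kappa\sum_{a\in\mathcal B}\lambda_a.$$

Apply this to $\mathcal B=\{a:w(a)>\theta\}$ and integrate over $\theta\ge0$. Writing $\sum'$ for a sum over unordered pairs from different buses with $w(a\cap r)>0$, we obtain

$${\sum}'\lambda_a\lambda_r\min\{w(a),w(r)\}\le\kappa\Gamma^*.$$

The Cauchy–Schwarz inequality now gives

$$\Big(\frac\Omega2\Big)^2\le\kappa\Gamma^*\,{\sum}'\lambda_a\lambda_r\frac{w(a\cap r)^2}{\min\{w(a),w(r)\}}\le\kappa\Gamma^*H.\qquad∎$$

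### 5.3 A Leader–Follower Rounding Algorithm

Let $\beta=1/(2000\kappa)$ and $\phi(a,b)=\sum_{r\in\mathcal A_b}\lambda_r\psi(a,r)\in[0,1]$. When $w(r)>0$, the number $\psi(a,r)$ is a weighted average of the indicators of $p\in a$ over $p\in r$. Hence (5.3) gives, for all $r$ and $b$,

$$\sum_a\lambda_a\psi(a,r)\le1,\qquad\sum_a\lambda_{ar}\,\phi(a,b)\le\lambda_r.\tag{5.5}$$

**Algorithm LF.**

**Input:** An optimal solution of the relaxation (5.2)–(5.4).

**Output:** One line for each bus.

**Steps:**

1. (Roles) If $\Omega\le\frac23\Gamma^*$, make every bus a *leader*. Otherwise make each bus independently a leader or a *follower*, with equal probabilities.

2. (Leaders) Each leader $b$ independently samples a configuration from $(\lambda_a)_{a\in\mathcal A_b}$. Let $R$ be the set of sampled configurations, and put $\Psi(r)=\sum_{a\in R}\psi(a,r)$.

3. (Followers) For each follower $b$ and each $r\in\mathcal A_b$, set
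$$\lambda_r^+=\frac{\lambda_r}{1+\beta\Psi(r)}+\beta\sum_{a\in R}\frac{\lambda_{ar}}{\lambda_a}\sum_{r'\in\mathcal A_b}\frac{\lambda_{r'}\psi(a,r')}{1+\beta\Psi(r')},$$
$$\lambda_r^-=\lambda_r+\beta\sum_{a:\ b(a)\text{ is a leader}}\big(\lambda_a\lambda_r\psi(a,r)-\lambda_{ar}\phi(a,b)\big).$$
Each follower independently samples a configuration from $(\lambda^++\lambda^-)/2$.

4. (Output) Each bus runs the line of its configuration.

By (5.2), both $\lambda^+$ and $\lambda^-$ sum to one over $\mathcal A_b$. Clearly $\lambda^+\ge0$, and (5.5) gives $\lambda^-\ge0$. The distribution $\lambda^+$ moves probability from configurations that overlap a sampled leader to configurations that avoid it. The distribution $\lambda^-$ cancels the average effect of this move to first order.

**Lemma 5.5.** *If $\Omega>\frac23\Gamma^*$, the expected reward of Algorithm LF is at least*

$$\Big(1-\frac1e\Big)\Gamma^*+\frac{\beta H}{8e}-5\beta^2\Gamma^*.$$

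*Proof.* Fix the roles and an OD pair $p$. Let $h_b=\sum_{a\in\mathcal A_b:\,p\in a}\lambda_a$ and $h=\sum_bh_b\le1$. Let $h_{\rm fol}$ be the sum of $h_b$ over the followers. Let $\eta$ be the largest $h_b$ of a leader, or zero if there is no leader.

From now on, $a$ ranges over configurations of leaders and $r$ over configurations of followers. Define

$$I(a)=\sum_{r\ni p}\frac{\lambda_{ar}}{\lambda_a}\phi(a,b(r)),\qquad O(a)=\sum_{r\ni p}\lambda_r\psi(a,r),\qquad G=\sum_{a\ni p}\lambda_aO(a).$$

All three lie in $[0,1]$ by (5.3). By (5.4), $I(a)=0$ whenever $p\in a$.

The totals $I=\sum_{a\in R}I(a)$ and $O=\sum_{a\in R}O(a)$ are sums of independent $[0,1]$-valued variables. By (5.5) their means are at most $h$, and hence so are their variances.

*The change in the followers' load.* Let $\Delta=\sum_{r\ni p}\big((\lambda_r^++\lambda_r^-)/2-\lambda_r\big)$. Then $\Delta\ge-1$, and

$$\Delta=\frac\beta2\big(\tilde I-\tilde O+\mathbb EO-\mathbb EI\big).$$

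Here $\tilde I\in[0,I]$ and $\tilde O\in[0,O]$ are obtained from $I$ and $O$ by dividing each term $\psi(a,r')$ by $1+\beta\Psi(r')$.

This division reduces a term by at most a fraction $\beta\Psi(r')$. Moreover, $\mathbb E[\Psi(r')\mid a\in R]\le2$ by independence and (5.5). Therefore

$$\mathbb E[I-\tilde I]\le2\beta h.\tag{5.6}$$

Since $2\Delta/\beta$ is the difference of the nonnegative quantities $\tilde I+\mathbb EO$ and $\tilde O+\mathbb EI$, we also have

$$\mathbb E\Delta^2\le\frac{\beta^2}4\,\mathbb E\big[(I+h)^2+(O+h)^2\big]\le\frac{\beta^2}2(h+4h^2)\le\frac52\beta^2h.\tag{5.7}$$

*The load rises when the leaders miss $p$.* For a leader $b$ with sampled configuration $a$, let $U_b$ be the indicator of $p\notin a$, and let $X_b=I(a)-O(a)$. Put $U=\prod_bU_b$, the product being over the leaders. Since $I(a)=0$ when $p\in a$,

$$\begin{aligned}\mathbb E[U_b(X_b-\mathbb EX_b)]&=\sum_{a\in\mathcal A_b:\,p\in a}\lambda_aO(a)+h_b\,\mathbb EX_b\\&\ge\sum_{a\in\mathcal A_b:\,p\in a}\lambda_aO(a)-\eta\sum_{a\in\mathcal A_b}\lambda_aO(a).\end{aligned}$$

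Replacing $U_b$ by $U$ multiplies the left side by $\prod_{b'\ne b}\mathbb EU_{b'}$, which lies between $\mathbb EU$ and $1$. Summing over the leaders, and using $\tilde O\le O$ and (5.6), we get

$$\mathbb E[U\Delta]\ge\frac\beta2\big(G\,\mathbb EU-\eta h\big)-\beta^2h.\tag{5.8}$$

*The probability of missing $p$.* Given $R$, the followers sample independently, so $p$ is unserved with probability at most $Ue^{-h_{\rm fol}-\Delta}$. For $\Delta\ge-1$ we have $e^{-\Delta}\le1-\Delta+\Delta^2$. Thus (5.7) and (5.8) give

$$\Pr(p\text{ unserved})\le e^{-h_{\rm fol}}\,\mathbb EU\cdot\Big(1-\frac{\beta G}2\Big)+\frac{\beta\eta h}2+\frac72\beta^2h.$$

Next, $e^{-h_{\rm fol}}\,\mathbb EU\le e^{-h}(1-\eta)e^{\eta}\le e^{-h}(1-\eta^2/2)$. Since $\beta G\le1$ and $e^{-h}\ge1/e$,

$$\begin{aligned}\Pr(p\text{ unserved})&\le e^{-h}-\frac{\beta G}{2e}-\frac{\eta^2}{4e}+\frac{\beta\eta h}2+\frac72\beta^2h\\&\le e^{-h}-\frac{\beta G}{2e}+5\beta^2h.\end{aligned}$$

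The last step uses $\beta\eta h/2-\eta^2/(4e)\le e\beta^2h^2/4$.

*Summing over pairs.* Write $h(p)$ and $G(p)$ to show the dependence on $p$. We have $1-e^{-h(p)}\ge(1-1/e)h(p)$ and $\sum_pw_ph(p)=\Gamma^*$. The sum $\sum_pw_pG(p)$ consists of those terms of $H$ in which $b(a)$ is a leader and $b(r)$ is a follower. Its expectation over the roles is $H/4$, and the lemma follows. ∎

*Proof of Theorem 5.1.* For fixed $t$, the relaxation and the rounding take polynomial time.

If $\Omega\le\frac23\Gamma^*$, all buses sample independently. By the Bonferroni inequality, the expected reward is at least $\Gamma^*-\Omega/2\ge\frac23\Gamma^*$.

Otherwise Lemma 5.4 gives $H\ge\Gamma^*/(9\kappa)$. Since $72e<200$, Lemma 5.5 shows that the expected reward is at least

$$\Big(1-\frac1e+\frac\beta{200\kappa}-5\beta^2\Big)\Gamma^*\ge\Big(1-\frac1e+\frac{10^{-6}}{\kappa^2}\Big)\Gamma^*.$$

In both cases, Lemma 5.3 and $\kappa\le t^2$ complete the proof. ∎

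### 5.4 Minor-Closed Classes of Trees

A class of trees is *minor-closed* if it is closed under taking subtrees and contracting edges. Paths, spiders and caterpillars are examples.

**Corollary 5.6.** *Assume NP ≠ RP, and let $\mathcal T$ be a minor-closed class of trees. Basic tree instances on $\mathcal T$ admit a randomized polynomial-time algorithm with a constant expected ratio greater than $1-1/e$ if and only if $\mathcal T$ omits some tree.*

*Proof.* Suppose $\mathcal T$ contains every tree. For small enough $\epsilon$, repeating such an algorithm would distinguish the two cases of Theorem 4.1 with one-sided error.

Suppose instead that $\mathcal T$ omits a tree. That tree is a minor of the complete binary tree of some height $s\ge1$. Hence no member of $\mathcal T$ contains a subdivision of this binary tree.

Root the network and give each node its Strahler rank. A leaf has rank zero. Any other node has the largest rank among its children, increased by one if at least two children attain it. By induction, the subtree of a node of rank $j$ contains a subdivided complete binary tree of height $j$. All ranks are therefore less than $s$.

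At each internal node other than the root, continue the road arriving from the parent to one child of largest rank. Start a new road on every other downward edge. A downward path changes roads only when the rank drops, so it uses at most $s$ roads. Every line is the union of at most two such paths, so Theorem 5.1 applies with $t=2s$. ∎

## 6 Conclusion

The guarantee of JAS for cost-free line planning cannot be improved by restricting the network to a tree, even for identical buses and plain ridership, unless P = NP. For basic tree instances, it can be improved on every proper minor-closed class of trees, whatever the candidate sets are.

We do not know whether this improvement extends to binding capacities or to resource constraints. Two other questions remain open: the best ratio for a heterogeneous fleet on a corridor, and the best ratio on trees when capacities are bounded by a fixed constant.

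## Appendix A. Proof of Lemma 4.2

We use two published results.

1. For some constant $\gamma>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic (Feige et al. 2002).
2. If a two-prover one-round game has value at most $1-\gamma'<1$, then its $\rho$-fold parallel repetition has value at most $c^\rho$. The constant $c<1$ depends only on $\gamma'$ and the numbers of possible answers (Raz 1998).

**The game.** Given a graph as in the first result, send a random edge to one prover and a random endpoint of that edge to the other. The first prover returns one of the six proper colorings of the edge, and the second returns a color. They win if they agree on the endpoint. In the No case, the value is at most $1-\gamma/2$.

Choose $k\ge2$ with $2/(k-1)\le\delta/2$. Then choose $\rho\ge1$ so that the repeated game has value at most $\zeta:=\delta/(4k^4)$ in the No case.

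The questions are now a $\rho$-tuple $\mathbf f$ of edges and a $\rho$-tuple $\mathbf w$ of vertices. Call them *neighbors* if they are incident in every coordinate. Each $\mathbf f$ has $2^\rho$ neighbors, and each $\mathbf w$ has $5^\rho$. There are $q:=6^\rho$ answers $\sigma$ to $\mathbf f$. Each induces an answer $\sigma|_{\mathbf w}\in[3]^\rho$ to a neighbor $\mathbf w$, and each answer to $\mathbf w$ is induced by exactly $2^\rho$ of them.

**The hypergraph.** The vertices are the pairs $(\mathbf f,\sigma)$. For each $\mathbf w$, each sequence $\mathbf f_1,\dots,\mathbf f_k$ of its neighbors (repetition allowed), and each map $z:[3]^\rho\to[k]$, create the hyperedge

$$\{(\mathbf f_j,\sigma):\ j\in[k],\ z(\sigma|_{\mathbf w})=j\}.$$

Each answer to $\mathbf w$ contributes its own $2^\rho$ vertices, so the hyperedge has size $q$. Every vertex has degree $g=2^\rho k^{3^\rho}5^{\rho(k-1)}$.

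**Yes case.** Fix a proper 3-coloring. Each $\pi\in S_3^\rho$ gives a perfect strategy, obtained by permuting the colors separately in each coordinate. Every answer $\sigma$ to $\mathbf f$ is used by exactly one of these $q$ strategies. Color $(\mathbf f,\sigma)$ by that strategy.

Consider a hyperedge and a strategy $\pi$, and let $j$ be the value of $z$ at the answer of $\pi$ to $\mathbf w$. The answer of $\pi$ to $\mathbf f_j$ gives a vertex of color $\pi$ in the hyperedge. Hence all $q$ colors occur. Identify them with $\mathbb Z_q$ in any way.

**No case.** Fix $T\subseteq V$ and let $T_{\mathbf f}=\{\sigma:(\mathbf f,\sigma)\in T\}$. For a random hyperedge, put $Y=\frac1k\sum_j|T_{\mathbf f_j}|$. Each $\mathbf f_j$ is uniform, so $\mathbb EY=q|T|/|V|$. Call $(\mathbf w,\mathbf f_1,\dots,\mathbf f_k)$ *exceptional* if $Y<2$ and, for some $j\ne j'$, the lists $T_{\mathbf f_j}$ and $T_{\mathbf f_{j'}}$ induce a common answer to $\mathbf w$.

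To bound the probability of this event, let the first prover answer with a random member of $T_{\mathbf f}$. Let the second prover pick a random neighbor $\mathbf f'$ of $\mathbf w$ and use the answer induced by a random member of $T_{\mathbf f'}$. Either prover answers arbitrarily if the list is empty. If both lists have fewer than $2k$ members and induce a common answer, the provers win with probability at least $1/(4k^2)$. The exceptional event therefore has probability at most $\binom k2\cdot4k^2\zeta\le\delta/2$.

Now fix a tuple that is not exceptional. If $Y<2$, the induced lists are pairwise disjoint. The probability over $z$ that the hyperedge misses $T$ is then at least

$$(1-1/k)^{kY}\ge e^{-kY/(k-1)}\ge e^{-Y}-\frac2{k-1}\ge\frac{2-Y}e-\frac\delta2.$$

If $Y\ge2$, the last expression is negative, so it is still a lower bound. It is also always less than one, so the exceptional tuples cost at most a further $\delta/2$. Averaging shows that $T$ meets at most a $1-\frac2e+\frac{\mathbb EY}e+\delta$ fraction of the hyperedges. ∎
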